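\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\vn}{\mathbf n}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sech}{sech}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{definition}{Definition}[section]

\title{Neural Collapse under Imbalanced Data:\\ the Head Simplex and the Downstream Capacity of the Tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural collapse describes the features that a classifier reaches at the end of training. For imbalanced data and the square loss with a bias, these features are known only after a rotation that mixes the classes, and their value for downstream tasks has been left open. We determine both in the $L$-extended unconstrained feature model, at every local minimizer and for all depths, widths, weight decays and class sizes $n_1\ge\dots\ge n_K$.

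Let $r$ be the rank of the trained classifier, and suppose for simplicity that the sizes are distinct. We prove the following. (1) The $r+1$ largest classes (the head) are the vertices of a simplex. Every other class $k$ (the tail) lies strictly inside it, with barycentric coordinates proportional to $\nu_i/(n_i-n_k)$, where $\nu$ solves an explicit concave problem. (2) No tail label is predicted on any input. This persists for arbitrary nonlinear networks of last width $r$ and nearly optimal loss. (3) A binary task on the classes is linearly solvable if and only if its label changes no more often along the tail than along the head. (4) Linear probes shatter at most $1+\pi^{-2}\Lambda(\gamma)\log(16n_{r+1})$ tail classes with margin $\gamma$, however large $K$ and $r$ are. Here $\Lambda(\gamma)\le\log(4/\gamma)$ is the Gr\"otzsch modulus, and the constant $\pi^{-2}\Lambda(\gamma)$ is optimal for every $\gamma$. (5) Under feature noise, a logarithmic bound holds for all nonlinear downstream classifiers.
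\end{abstract}

\section{Introduction}\label{sec:intro}
A deep classifier is often used twice: first to predict its own labels, and then as a source of features for other tasks. Both uses depend on how the last layer arranges the classes. For balanced data, Papyan, Han and Donoho \cite{PHD20} found that long training leads to one arrangement, called Neural Collapse (NC), with four properties:
\begin{itemize}
\item {\bf Variability collapse:} all samples of a class receive the same feature.
\item {\bf Simplex geometry:} the centered class means are the vertices of a regular simplex.
\item {\bf Self-duality:} the classifier vectors are proportional to the class means.
\item {\bf Nearest-center rule:} the network predicts the class whose mean is closest.
\end{itemize}

Real label sets are seldom balanced. In species recognition, diagnosis and word prediction, a few classes are common and most are rare. The rare classes are often the ones that a later user cares about. A standard practice is therefore to freeze the features and train a new classifier on them \cite{Kang20}. This can succeed only to the extent that the features still distinguish the rare classes.

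The theory of imbalanced NC does not yet say what that extent is. For the square loss without a bias, the classes below a threshold are sent to zero \cite{Dang23}. With a bias the classes interact. Liu \cite{Liu24} expressed the global minimizers through the singular value decomposition of a centered label matrix, and showed that its singular values interlace the square roots of the class sizes. That description is in rotated coordinates, so it does not locate an individual class or give the decision rule. Liu leaves two questions open: nonlinear final layers, and the effect of the collapse on downstream tasks.

In this paper we locate every class and use the answer to solve the downstream question for tasks defined on the training classes. For distinct class sizes, our results are these. (1) A model of rank $r$ places its $r+1$ largest classes at the vertices of a simplex. All other classes lie inside it, on an explicit curve parametrized by class size. (2) The model predicts exactly $r+1$ labels, although the nearest-center rule makes no training error when $r\ge1$. The exclusion of the tail extends to nonlinear networks with a narrow last layer. (3) A count of label changes decides which downstream tasks are linearly solvable. (4) At a fixed margin, the capacity of the whole tail is at most logarithmic in a single class size, independently of the feature dimension. We find the exact constant for every margin. (5) Nonlinear classifiers on noisy features obey a similar bound, and balanced fine-tuning of all layers preserves the obstruction. Results (1) and (4) are the main theorems.

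Section \ref{sec:related} discusses earlier work and Section \ref{sec:problem} sets up the model. The theorems are stated in Section \ref{sec:theory} and illustrated in Section \ref{sec:numerical}. Section \ref{sec:conclusion} concludes. All proofs are in Appendices \ref{sec:aux} and \ref{sec:details}.

\section{Related Works}\label{sec:related}
Most theory on NC treats the features as free variables, following Mixon et al.\ \cite{Mixon22} and Fang et al.\ \cite{Fang21}. For balanced data, Zhu et al.\ \cite{Zhu21} determined the minimizers and the landscape under cross-entropy. Zhou et al.\ \cite{Zhou22} did so under the square loss, including feature dimensions below $K-1$, where they observed that the two losses perform very differently. Tirer and Bruna \cite{TB22} added a further layer.

For imbalanced data and cross-entropy, Fang et al.\ \cite{Fang21} discovered minority collapse, in which small classes of equal size merge. Hong and Ling \cite{HL24} found its threshold when there are two class sizes, and Thrampoulidis et al.\ \cite{TKVB22} described the max-margin geometry. For the square loss, Dang et al.\ \cite{Dang23} solved the deep linear model without a bias. The closest work to ours is Liu \cite{Liu24}, who included the bias. We use the same model, and the optimal bias and variability collapse were obtained there for global minimizers. More recently, Massion et al.\ \cite{MMM26} considered general label encodings, and Zhao and Thrampoulidis \cite{ZT26} studied the dynamics of re-weighting.

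Concerning downstream tasks, Galanti et al.\ \cite{GGH22} derived few-shot guarantees from variability collapse, while Hui et al.\ \cite{HBN22} showed experimentally that collapse can harm transfer. We know of no earlier determination of the tasks that imbalanced collapsed features can solve. It is known that a class whose weight vector is interior to the convex hull of the others can fail to be predicted \cite{DKD20,GBL22}, and that least squares on fixed features can mask classes \cite[Section 4.2]{HTF09}. We prove that training the features produces this situation.

Three of our tools are classical. Local minimizers of linear networks select a leading eigenspace \cite{BH89}. The spectrum of a multinomial covariance matrix is governed by a secular equation \cite{Golub73,Watson96}. Cauchy matrices are approximated in low rank by Zolotarev's rational functions, and our upper bound on the capacity adapts the argument of Beckermann and Townsend \cite{BT17}. The new steps are the barycentric formula, its consequences, and the datasets that attain the bound.

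\section{Problem Setup}\label{sec:problem}
There are $K$ classes with sizes $n_1\ge\dots\ge n_K\ge1$. Put $\vn=(n_1,\dots,n_K)^\top$, $N=\sum_kn_k$ and $p=\vn/N$. The label of a sample $x_{k,i}$ of class $k$ is the basis vector $e_k$, and $Y\in\R^{K\times N}$ collects the labels. A score vector $z\in\R^K$ \emph{predicts} the label $k$ if $z_k=\max_jz_j$. Logarithms are natural.

\begin{definition}[$L$-extended unconstrained feature model \cite{Dang23,Liu24}]
Let $L\ge1$, $W_j\in\R^{d_j\times d_{j-1}}$ with $d_L=K$, $H\in\R^{d_0\times N}$ and $b\in\R^K$. Write $M=W_L\cdots W_1$. For positive $\lambda_{W_j}$ and $\lambda_H$, the objective is
\begin{equation}\label{eq:model}
f=\frac1{2N}\|MH+b\one^\top-Y\|_F^2+\frac12\sum_{j=1}^L\lambda_{W_j}\|W_j\|_F^2+\frac{\lambda_H}2\|H\|_F^2 .
\end{equation}
A \emph{stable point} is a point with $\nabla f=0$ and $\nabla^2f\succeq0$. Its \emph{rank} $r$ is the rank of $M$. We write $w_k^\top$ for the $k$-th row of $M$ and $h_k$ for the mean feature of class $k$.
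\end{definition}

Every local minimizer is stable, and gradient flow converges to a stable point from almost every initialization (Lemma \ref{lem:flow}). Stable points have $r\le K-1$ (Lemma \ref{lem:stable}). The label matrix of \cite{Liu24} is $\hat Y=(I-p\one^\top)\diag(\sqrt{\vn})$. We work with
\[
C=\hat Y\hat Y^\top=\diag(\vn)-\vn\vn^\top/N,
\]
whose eigenvalues are $\mu_1\ge\dots\ge\mu_{K-1}>\mu_K=0$ and whose kernel is $\R\one$.

\begin{definition}[Head, tail and Cauchy coordinates]\label{def:cut}
An index $m<K$ is a \emph{cut} if $n_m>n_{m+1}$. The classes $i\le m$ form its \emph{head} and the classes $k>m$ its \emph{tail}. Let $\nu$ maximize
\begin{equation}\label{eq:nu}
\sum_{i\le m}n_i\log\nu_i+\sum_{k>m}n_k\log\sum_{i\le m}\frac{\nu_i}{n_i-n_k}
\end{equation}
over positive probability vectors in $\R^m$. For $i\le m<k$, define
\[
\alpha_{ki}=\frac{c_k\nu_i}{n_i-n_k},\qquad c_k=\Big(\sum_{j\le m}\frac{\nu_j}{n_j-n_k}\Big)^{-1},\qquad \chi=\frac{n_m}{n_m-n_{m+1}} .
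\]
\end{definition}

The function \eqref{eq:nu} is strictly concave and tends to $-\infty$ at the boundary, so $\nu$ exists and is unique. The $\alpha_{ki}$ are positive and sum to one over $i$. Since sizes are integers, $\chi\le n_m$.

To a stable point of rank $r$ we attach
\[
m=\#\{k:n_k\ge n_{r+1}\}.
\]
Thus $n_m=n_{r+1}$, and $m=r+1$ unless $n_{r+1}=n_{r+2}$. We assume from now on that $m<K$, so that $m$ is a cut; otherwise there is no tail.

A tail can be caused by a narrow layer, since $r\le\min_jd_j$. It can also be caused by weight decay in an arbitrarily wide model. By \cite[Theorems 4.2--4.4]{Liu24}, the rank of a global minimizer is at most the number of classes with
\[
n_k\ge L^2(L-1)^{-(L-1)/L}\,N\,(N\lambda_H\lambda_{W_1}\cdots\lambda_{W_L})^{1/L},
\]
where $0^0=1$. Our proofs do not use this formula.

\section{Theoretical Analysis}\label{sec:theory}
We first locate the classes, then derive the decision rule, and finally turn to downstream tasks.

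\subsection{The Geometry of the Classes}
\begin{theo}\label{theo:simplex}
At every stable point of \eqref{eq:model}, we have $b=p$, each feature equals its class mean, and every tail class $k$ satisfies
\begin{equation}\label{eq:bary}
h_k=\sum_{i\le m}\alpha_{ki}h_i,\qquad w_k=\sum_{i\le m}\alpha_{ki}w_i .
\end{equation}
If $m=r+1$, then in addition:
\begin{itemize}
\item The head means are affinely independent, and the tail means lie in the relative interior of their simplex. The same holds for the classifier vectors.
\item If $n_1>n_m$, two tail classes have the same mean exactly when they have the same size.
\end{itemize}
\end{theo}
\begin{proof}See Subsection \ref{proof:simplex}.\end{proof}

Given the cut, the coefficients in \eqref{eq:bary} depend only on the class sizes. Depth, widths and weight decay affect where the cut falls and the shape of the simplex, but not the position of the tail within it. By linearity, the same relation holds at every intermediate layer. Minority collapse in its usual sense is the special case of equal tail sizes.

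\subsection{The Decision Rule}
\begin{theo}\label{theo:decision}
At a stable point, let $h\in\R^{d_0}$ be arbitrary and let $z=Mh+b$. For every tail class $k$,
\begin{equation}\label{eq:score}
\frac{z_k}{n_k}=\sum_{i\le m}\alpha_{ki}\frac{z_i}{n_i},\qquad z_k\le\frac{n_k}{n_m}\max_jz_j<\max_jz_j .
\end{equation}
If $m=r+1$, the labels predicted for some $h$ are exactly $1,\dots,r+1$.
\end{theo}
\begin{proof}See Subsection \ref{proof:decision}.\end{proof}

Since $h$ is arbitrary, every tail class has zero recall under every test distribution. Dividing the scores by the class priors never gives a tail label the unique top score either. For distinct sizes and $r\ge1$, however, all $K$ means are distinct, so the nearest-center rule is correct on all training samples.

The next theorem allows any architecture and any training method.

\begin{theo}\label{theo:network}
Let $1\le d\le K-2$, and suppose that $m=d+1$ is a cut. Let $\psi=W\phi+b$, where $\phi$ is any map from inputs to $\R^d$. Put
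\[
\mathcal L=\frac1{2N}\sum_{k,i}\|\psi(x_{k,i})-e_k\|^2,\qquad \mathcal L^*=\frac1{2N}\sum_{j>d}\mu_j,\qquad \Delta=\mu_d-\mu_{d+1}.
\]
Then $\Delta>0$ and $\mathcal L\ge\mathcal L^*$. Moreover:
\begin{itemize}
\item If $k>d+1$ and
\[
\mathcal L\le\mathcal L^*+\frac{\Delta}{50NK^2}\Big(1-\frac{n_k}{n_{d+1}}\Big)^2,
\]
then $\psi$ does not predict $k$ on any input.
\item If $\mathcal L=\mathcal L^*$, the training features equal their class means $h_k$. These satisfy the first identity in \eqref{eq:bary}, and the head means are affinely independent.
\end{itemize}
\end{theo}
\begin{proof}See Subsection \ref{proof:network}.\end{proof}

Suppose that an architecture attains $\mathcal L^*$ at parameters $\Theta_0$. Every global minimizer of $\mathcal L+\rho\|\Theta\|^2$ then has $\mathcal L\le\mathcal L^*+\rho\|\Theta_0\|^2$. The theorem therefore covers such networks, including ReLU networks, for all small $\rho$. The cut condition is typical. For labels drawn independently from a fixed distribution of full support, even the uniform one, the sizes are distinct with probability tending to one as $N\to\infty$.

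\subsection{Downstream Tasks}
A \emph{task} assigns a sign $y_k\in\{\pm1\}$ to each class, for example an attribute or a superclass. A \emph{probe} is an affine function $g$ of the features. It \emph{solves} the task if $y_kg(h_k)>0$ for all $k$. Let $S(\cdot)$ be the number of sign changes in a sequence.

\begin{theo}\label{theo:tasks}
Suppose that the class sizes are distinct. At a stable point of rank $r$, a task $y$ is solved by some probe if and only if
\[
S(y_{r+1},y_{r+2},\dots,y_K)\le S(y_1,y_2,\dots,y_{r+1}).
\]
\end{theo}
\begin{proof}See Subsection \ref{proof:tasks}.\end{proof}

In particular, no probe separates one tail class from all other classes. If the head is ignored, the proof shows that any $r+1$ tail classes can be given arbitrary signs. In exact arithmetic, then, the tail uses the full feature dimension. This changes once a margin is required.

\begin{definition}[Tail capacity]
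A probe is \emph{normalized} if $|g(h_k)|\le1$ for all $k\le K$. A set $T$ of classes is \emph{$\gamma$-shattered} if, for every $y\in\{\pm1\}^T$, some normalized probe satisfies $y_kg(h_k)\ge\gamma$ on $T$. The \emph{tail capacity} $\mathrm{cap}_\gamma$ is the largest size of a $\gamma$-shattered set of tail classes.
\end{definition}

Rescaling or whitening the features does not change this quantity. For comparison, the vertices of any simplex, such as the balanced NC configuration, are shattered with margin $1$. Let $\mathbf K(t)=\int_0^{\pi/2}(1-t^2\sin^2u)^{-1/2}\,du$. The Gr\"otzsch modulus
\[
\Lambda(\gamma)=\frac\pi2\,\frac{\mathbf K(\sqrt{1-\gamma^2})}{\mathbf K(\gamma)},\qquad 0<\gamma<1,
\]
is continuous and decreasing, and $\Lambda(\gamma)\le\log(4/\gamma)$ \cite[Section 3]{BT17}.

\begin{theo}\label{theo:capacity}
Let $0<\gamma<1$.
\begin{itemize}
\item[(a)] At every stable point,
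\[
\mathrm{cap}_\gamma\le1+\frac{\Lambda(\gamma)}{\pi^2}\log(16\chi)\le1+\frac{\Lambda(\gamma)}{\pi^2}\log(16n_{r+1}).
\]
\item[(b)] At every stable point, all tail means lie within distance $\gamma\max_i\|h_i\|$ of one linear subspace of dimension at most $\lceil\pi^{-2}\Lambda(\gamma)\log(16\chi)\rceil$.
\item[(c)] The constant in (a) is optimal. For every $L\ge1$, every $\varepsilon>0$ and every sufficiently large integer $n$, there are class sizes, widths and penalties for which every global minimizer has $n_{r+1}=n$ and
\[
\mathrm{cap}_\gamma\ge(1-\varepsilon)\frac{\Lambda(\gamma)}{\pi^2}\log n .
\]
\end{itemize}
\end{theo}
\begin{proof}See Subsection \ref{proof:capacity}.\end{proof}

Neither $K$, nor the widths, nor the depth appears in the bound. For a geometric profile $n_{k+1}=\beta n_k$ we have $\chi=1/(1-\beta)$, so the capacity stays bounded at all ranks. For a Zipf profile $n_k\propto k^{-a}$ we have $\chi=O(r+1)$, so a large rank $r$ gives the tail only $O(\log r\,\log(4/\gamma))$ usable dimensions.

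One may also try a nonlinear classifier, or unfreeze the features.

\begin{theo}\label{theo:beyond}
Consider a stable point, and let $\delta=\max_{i,j}\|h_i-h_j\|$.
\begin{itemize}
\item[(a)] Let $\xi$ be a standard Gaussian vector and $\sigma>0$. Every measurable classifier $F:\R^{d_0}\to\{1,\dots,K\}$ satisfies
\[
\sum_{k>m}\mathbb P\big(F(h_k+\sigma\xi)=k\big)\le1+\frac{\delta\log\chi}{4\sqrt{2\pi}\,\sigma}.
\]
\item[(b)] Take a balanced dataset on the same classes. Initialize each feature at its class mean, keep $W_1,\dots,W_L$, and reset $b$ to a multiple of $\one$. Run full-batch gradient descent on all variables of the balanced objective \eqref{eq:model}, with any step sizes and penalties. Every iterate satisfies \eqref{eq:bary} with the original coefficients, and its scores satisfy $z_k=\sum_{i\le m}\alpha_{ki}z_i$ for all $k>m$.
\end{itemize}
\end{theo}
\begin{proof}See Subsection \ref{proof:beyond}.\end{proof}

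The upper bounds in Theorems \ref{theo:capacity} and \ref{theo:beyond}(a) use only the first identity in \eqref{eq:bary}. They therefore hold throughout this fine-tuning, and for every network with $\mathcal L=\mathcal L^*$ in Theorem \ref{theo:network}.

\section{Numerical Results}\label{sec:numerical}
The numbers in this section are evaluations of the formulas above. We report no training experiments.

Take $\vn=(24,15,12,5)$ and $r=2$. Then $\nu=(38,25,21)/84$ and $\alpha_4=(4,5,6)/15$, as the optimality condition $56\nu=(24,15,12)+5\alpha_4$ confirms. At every stable point of rank $2$, whatever the depth,
\[
h_4=\frac{4h_1+5h_2+6h_3}{15},\qquad z_4=\frac{z_1+2z_2+3z_3}{18}.
\]
The only unsolvable tasks are $\pm(1,1,1,-1)$.

The following table gives upper bounds on $\mathrm{cap}_\gamma$ from Theorem \ref{theo:capacity}(a), using $\Lambda(\gamma)\le\log(4/\gamma)$.
\begin{center}
\begin{tabular}{c|ccc}
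 & $\chi\le20$ & $\chi\le10^3$ & $\chi\le10^6$\\\hline
$\gamma=0.1$ & 3 & 4 & 7\\
$\gamma=0.01$ & 4 & 6 & 11\\
$\gamma=0.001$ & 5 & 9 & 14
\end{tabular}
\end{center}
For example, if no class has more than a million samples, then no eight tail classes are shattered with margin $0.1$, in any feature dimension.

\section{Conclusion}\label{sec:conclusion}
We have described all stable points of the $L$-extended unconstrained feature model with a bias in terms of the individual classes. For distinct sizes: (1) the head forms a simplex, and the tail lies inside it on a curve determined by the class sizes; (2) only head labels are predicted; (3) a count of sign changes characterizes the linearly solvable tasks. For general sizes, (4) the largest possible tail capacity at margin $\gamma$ is asymptotic to $\pi^{-2}\Lambda(\gamma)\log n_{r+1}$.

Three limitations remain. (1) We treat the square loss, and do not prove a simplex theorem for cross-entropy. (2) Nonlinear final layers are covered only when the last layer is narrow and the loss is close to optimal. (3) Our tasks are defined on the training classes. Transfer to unseen classes requires a model of the inputs.

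\appendix
\section{Auxiliary Lemmas}\label{sec:aux}

\begin{lem}[Interlacing; see \cite{Golub73,Watson96,Liu24}]\label{lem:interlace}
For $j<K$ we have $n_j\ge\mu_j\ge n_{j+1}$. If $m$ is a cut, then $\mu_m<n_m$, so exactly $m-1$ eigenvalues of $C$ are at least $n_m$.
\end{lem}
\begin{proof}
The first claim is interlacing for a rank-one perturbation of $\diag(\vn)$. On $(n_{m+1},n_m)$, the function $\sum_kn_k/(n_k-x)$ runs from $-\infty$ to $+\infty$, so it has a root $x$. The vector with entries $u_k=n_k/(n_k-x)$ satisfies $p^\top u=1$ and $(Cu)_k=n_k(u_k-1)=xu_k$. By the first claim, the only eigenvalue that can lie in this open interval is $\mu_m$.
\end{proof}

\begin{lem}\label{lem:flow}
From Lebesgue almost every initialization, the gradient flow of \eqref{eq:model} converges to a stable point.
\end{lem}
\begin{proof}
The function $f$ is a coercive polynomial, so its gradient trajectories are bounded. Bounded gradient trajectories of an analytic function converge to a critical point \cite{Loj84}. By \cite[Theorem 2]{Lee19}, if a $C^1$ map has an everywhere invertible Jacobian, only a null set of its orbits converge to fixed points where the Jacobian has an eigenvalue of modulus greater than one. Apply this to the time-one map of the flow, whose Jacobian at a critical point is $\exp(-\nabla^2f)$.
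\end{proof}

\begin{lem}[Zolotarev; see (3.5), Theorem 3.3 and the proof of Corollary 4.2 in \cite{BT17}]\label{lem:zol}
Let $t_1<t_2<t_3<t_4$, and put $\chi_0=\frac{(t_3-t_1)(t_4-t_2)}{(t_3-t_2)(t_4-t_1)}$. For every integer $s\ge1$ there are real polynomials $P,Q$ of degree at most $s$ and a number $Z_s\in(0,1)$ with the following properties. The polynomial $Q$ has no zero in $[t_1,t_2]$, the polynomial $P$ has no zero in $[t_3,t_4]$, and
\[
\left|\frac{P(t)Q(x)}{Q(t)P(x)}\right|\le Z_s\quad\text{for }t\in[t_1,t_2],\ x\in[t_3,t_4],\qquad \Lambda(Z_s)\ge\frac{\pi^2s}{\log(16\chi_0)} .
\]
\end{lem}

\begin{lem}\label{lem:sech}
Let $0<\gamma<1$, $\omega=\pi^2/(2\Lambda(\gamma))$ and $a_j=\sech(j\omega)/\sum_{i\in\Z}\sech(i\omega)$. Then
\[
\sum_{j\in\Z}(-1)^ja_ja_{l-j}=\begin{cases}\gamma,&l=0,\\0,&l\in\Z\setminus\{0\}.\end{cases}
\]
\end{lem}
\begin{proof}
Call the sum $s_l$. For odd $l$, the substitution $j\mapsto l-j$ gives $s_l=-s_l$. For even $l\ne0$, use
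\[
\sech(j\omega)\sech((j-l)\omega)=\frac{\tanh(j\omega)-\tanh((j-l)\omega)}{\sinh(l\omega)} .
\]
The sums of this expression over even and over odd $j$ both telescope to $l/\sinh(l\omega)$, so $s_l=0$. Hence $s_0=\sum_ls_l=\sum_j(-1)^ja_j$.

Put $\kappa=\sqrt{1-\gamma^2}$. Its nome is $\exp(-\pi\mathbf K(\gamma)/\mathbf K(\kappa))=e^{-\omega}$. The Fourier series of the Jacobi function $\mathrm{dn}$ \cite[(22.11.3)]{DLMF} is therefore
\[
\mathrm{dn}(u,\kappa)=\frac{\pi}{2\mathbf K(\kappa)}\sum_{j\in\Z}\sech(j\omega)\cos\frac{j\pi u}{\mathbf K(\kappa)} .
\]
Since $\mathrm{dn}(0,\kappa)=1$ and $\mathrm{dn}(\mathbf K(\kappa),\kappa)=\gamma$, we obtain $s_0=\gamma$.
\end{proof}

\section{Technical Details in Proof}\label{sec:details}
Fix a cut $m$. Let $A\in\R^{K\times m}$ have the identity as its first $m$ rows and the entries $\alpha_{ki}$ in the remaining rows. Put
\[
\mathcal V=\ran A=\Big\{v\in\R^K:\ v_k=\sum_{i\le m}\alpha_{ki}v_i\ \text{ for all }k>m\Big\}.
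\]
Let $\mathcal U$ be the span of the eigenvectors of $C$ with eigenvalue at least $n_m$. By Lemma \ref{lem:interlace}, $\dim\mathcal U=m-1$.

\subsection{Proof of Theorem \ref{theo:simplex}}\label{proof:simplex}
\begin{lem}\label{lem:invariant}
$\mathcal V=\R\one\oplus\mathcal U$.
\end{lem}
\begin{proof}
The Lagrange condition for \eqref{eq:nu}, multiplied by $\nu_i$, says that $n_i+\sum_{k>m}n_k\alpha_{ki}$ is proportional to $\nu_i$. Summing over $i$ identifies the constant:
\begin{equation}\label{eq:fixed}
N\nu_i=n_i+\sum_{k>m}n_k\alpha_{ki},\qquad\text{that is,}\qquad A^\top p=\nu .
\end{equation}
Define $B:\R^m\to\R^m$ by $(Bv)_i=n_i(v_i-\nu^\top v)$. We claim that $CA=AB$. By \eqref{eq:fixed}, $(CAv)_k=n_k((Av)_k-\nu^\top v)$. This equals $(ABv)_k$ for $k\le m$. For $k>m$,
\[
(ABv)_k-(CAv)_k=\sum_{i\le m}\alpha_{ki}(n_i-n_k)(v_i-\nu^\top v)=c_k\sum_{i\le m}\nu_i(v_i-\nu^\top v)=0 .
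\]
Thus $\mathcal V$ is an $m$-dimensional invariant subspace of $C$ containing $\one$. It follows that $\mathcal V\cap\one^\perp$ is spanned by $m-1$ eigenvectors with positive eigenvalues.

Suppose that one of them, $Av$, has eigenvalue $\mu\in(0,n_m)$. Then $Bv=\mu v$, so $v_i=\frac{n_i}{n_i-\mu}\,\nu^\top v$. As $v\ne0$, we have $\nu^\top v\ne0$. Averaging with the weights $\nu_i$ gives $1=\sum_i\nu_i\frac{n_i}{n_i-\mu}>1$, a contradiction. Hence $\mathcal V\cap\one^\perp\subseteq\mathcal U$, and the two spaces have the same dimension.
\end{proof}

\begin{lem}\label{lem:stable}
At a stable point, $b=p$, $\one^\top M=0$, and every feature of class $k$ equals
\begin{equation}\label{eq:dual}
h_k=(M^\top M+N\lambda_HI)^{-1}(w_k-M^\top p).
\end{equation}
Moreover, $\ran M$ is spanned by eigenvectors of $C$ for $\mu_1,\dots,\mu_r$.
\end{lem}
\begin{proof}
Let $R=(MH+b\one^\top-Y)/N$. Stationarity in $b$ and $H$ gives $R\one=0$ and $M^\top R+\lambda_HH=0$. Hence $H\one=0$, and then $b=p$. With $\tilde Y=Y-p\one^\top$, the equation for $H$ becomes
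\[
H=(M^\top M+N\lambda_HI)^{-1}M^\top\tilde Y,
\]
which is \eqref{eq:dual}. Stationarity in $W_L$, multiplied on the right by $W_L^\top$, gives $R(MH)^\top+\lambda_{W_L}W_LW_L^\top=0$. Since $\one^\top\tilde Y=0$, we obtain
\[
N^{-1}\|\one^\top MH\|^2+\lambda_{W_L}\|\one^\top W_L\|^2=0 .
\]
Thus $\one^\top M=0$, and $r\le K-1$.

For a skew-symmetric matrix $\Omega$, consider the smooth curve
\[
W_L(t)=e^{t\Omega}W_L,\qquad H(t)=(M^\top M+N\lambda_HI)^{-1}M^\top e^{-t\Omega}\tilde Y,
\]
with the other variables fixed. It passes through the given point at $t=0$. The penalty on the weights is constant along it, and $H(t)$ is the ridge solution for the classifier $e^{t\Omega}M$. Put $G=M(M^\top M+N\lambda_HI)^{-1}M^\top$, so that $G\succeq0$ and $\ran G=\ran M$. Since $\tilde Y\tilde Y^\top=C$, the objective along the curve is
\[
f(t)=\text{const}-\frac1{2N}\tr\big(e^{t\Omega}Ge^{-t\Omega}C\big).
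\]
The condition $f'(0)=0$ says that $\tr(\Omega(GC-CG))=0$ for every skew $\Omega$. As $GC-CG$ is itself skew, $GC=CG$.

Choose a common orthonormal eigenbasis, with $Cu_j=\mu_ju_j$ and $Gu_j=q_ju_j$. If $q_j>0=q_i$, take $\Omega=u_iu_j^\top-u_ju_i^\top$. Then
\[
f(t)=f(0)-\frac{q_j(\mu_i-\mu_j)}{2N}\sin^2t .
\]
At a stable point $f''(0)\ge0$, so $\mu_j\ge\mu_i$. The $r$ eigenvectors that span $\ran M$ thus carry the $r$ largest eigenvalues.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:simplex}]
For $j\le r$ we have $\mu_j\ge n_{r+1}=n_m$. The two lemmas therefore give $\ran M\subseteq\mathcal U\subseteq\mathcal V$, which is the identity \eqref{eq:bary} for $w_k$. By \eqref{eq:dual}, one invertible affine map sends every $w_k$ to $h_k$. The identity for $h_k$ follows.

If $m=r+1$, comparing dimensions gives $\R\one+\ran M=\mathcal V$. Restriction to the first $m$ coordinates maps $\mathcal V$ onto $\R^m$. The rows $(1,w_i^\top)$, $i\le m$, are thus linearly independent. So the head vectors $w_i$ are affinely independent, and so are the $h_i$. The tail is interior because all $\alpha_{ki}$ are positive. Finally,
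\[
\frac{\alpha_{k1}}{\alpha_{km}}=\frac{\nu_1}{\nu_m}\cdot\frac{n_m-n_k}{n_1-n_k}
\]
is strictly monotone in $n_k$ when $n_1>n_m$. Different sizes then give different barycentric coordinates, while equal sizes give equal ones.
\end{proof}

\subsection{Proof of Theorem \ref{theo:decision}}\label{proof:decision}
\begin{proof}
All score vectors lie in $p+\mathcal U$. We prove \eqref{eq:score} for every $z$ in this affine space. Since $C$ maps $\mathcal U$ onto itself, $z=p+Cv$ for some $v\in\mathcal U$. Then
\[
(z_k/n_k)_{k\le K}=v+(N^{-1}-p^\top v)\one\in\mathcal V,
\]
which is the identity in \eqref{eq:score}. The entries of $z$ sum to one, so $\zeta=\max_jz_j\ge1/K>0$. Each head class satisfies $z_i/n_i\le\zeta/n_m$, and the inequalities follow.

Let $m=r+1$ and $i\le m$. By affine independence, some $h$ satisfies $w_i^\top h>w_j^\top h$ for all other head classes $j$. At a large multiple of $h$, class $i$ has the largest head score, and hence the largest score.
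\end{proof}

\subsection{Proof of Theorem \ref{theo:network}}\label{proof:network}
\begin{proof}
Lemma \ref{lem:interlace} gives $\mu_d\ge n_{d+1}>\mu_{d+1}$, so $0<\Delta\le N$. Let $u_1,\dots,u_K$ be an orthonormal eigenbasis of $C$, and let $\Pi^*$ be the orthogonal projector onto $\mathcal U=\mathrm{span}(u_1,\dots,u_d)$.

All values of $\psi$ lie in an affine space $\mathcal A=p+q+\ran\Pi$, where $\Pi$ is an orthogonal projector of rank $d$ and $\Pi q=0$. Since $\sum_kn_k(e_k-p)=0$,
\begin{equation}\label{eq:dist}
2N\mathcal L\ge\sum_kn_k\,\mathrm{dist}(e_k,\mathcal A)^2=\tr((I-\Pi)C)+N\|q\|^2 .
\end{equation}
The numbers $t_j=\|\Pi u_j\|^2\in[0,1]$ sum to $d$. Put
\[
\tau^2=\|(I-\Pi^*)\Pi\|_F^2=\sum_{j>d}t_j=\sum_{j\le d}(1-t_j).
\]
Then $\tr((I-\Pi)C)=\sum_j\mu_j(1-t_j)\ge2N\mathcal L^*+\Delta\tau^2$. Hence
\begin{equation}\label{eq:gap}
2N(\mathcal L-\mathcal L^*)\ge\Delta(\tau^2+\|q\|^2).
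\end{equation}

For the first claim, put $\theta=1-n_k/n_{d+1}$ and $\eta=\theta/(5K)\le1/15$. By \eqref{eq:gap}, both $\tau$ and $\|q\|$ are at most $\eta$. Let $z=p+q+v$ with $v\in\ran\Pi$, and compare it with $z^*=p+\Pi^*v$. Let $\zeta=z_i^*$ be the largest entry of $z^*$. These entries sum to one, so $K\zeta\ge1$ and $\|z^*\|_1\le2K\zeta-1$. Therefore
\[
(1-\eta)\|v\|\le\|\Pi^*v\|\le\|z^*\|_1+1\le2K\zeta
\]
and
\[
\|z-z^*\|\le\eta(1+\|v\|)\le\tfrac{22}7\eta K\zeta=\tfrac{22}{35}\theta\zeta .
\]
Subsection \ref{proof:decision} applies to $z^*$ and gives $z_i^*-z_k^*\ge\theta\zeta$. Thus $z_i-z_k\ge(1-\frac{22}{35}\sqrt2)\theta\zeta>0$.

If $\mathcal L=\mathcal L^*$, then $q=0$, $\Pi=\Pi^*$, and \eqref{eq:dist} is an equality. Every training output of class $k$ is then $p+\Pi^*(e_k-p)$. These points span an affine space of dimension $d$, so $W$ is injective and the features collapse. For $k>m$, the vector $e_k-\sum_i\alpha_{ki}e_i$ is orthogonal to $\mathcal V$, so $\Pi^*$ annihilates it. The outputs, and hence the features, obey the barycentric identity. The $d+1$ head means must then span an affine space of dimension $d$.
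\end{proof}

\subsection{Proof of Theorem \ref{theo:tasks}}\label{proof:tasks}
\begin{proof}
Here $m=r+1$. By Theorem \ref{theo:simplex}, the value vectors $(g(h_k))_k$ of probes are exactly the vectors $Av$ with $v\in\R^m$. Define
\[
P_v(t)=\sum_{i\le m}v_i\nu_i\prod_{j\le m,\ j\ne i}(n_j-t).
\]
By Lagrange interpolation, $v\mapsto P_v$ is a bijection onto the polynomials of degree at most $r$. For head and tail classes alike,
\[
(Av)_k=P_v(n_k)/P_{\one}(n_k).
\]
The sign $\epsilon_k$ of $P_{\one}(n_k)$ is $(-1)^{m-k}$ for $k\le m$ and $+1$ for $k\ge m$.

The task is thus solvable exactly when some polynomial of degree at most $r$ has the strict signs $\epsilon_ky_k$ at $n_1>\dots>n_K$. Such a polynomial exists exactly when this sequence has at most $r$ sign changes: each change requires a root, and one simple root per change suffices. On the first $r$ consecutive pairs, $\epsilon_ky_k$ changes precisely where $y_k$ does not. On the remaining pairs it changes precisely where $y_k$ does. The condition is therefore
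\[
r-S(y_1,\dots,y_{r+1})+S(y_{r+1},\dots,y_K)\le r.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{theo:capacity}}\label{proof:capacity}
\begin{proof}[Proof of (a) and (b)]
Apply Lemma \ref{lem:zol} to the intervals $[0,n_{m+1}]$ and $[n_m,n_1+1]$. Here $\chi_0\le\chi$, so
\begin{equation}\label{eq:Zs}
\Lambda(Z_s)\ge\pi^2s/\log(16\chi).
\end{equation}
For $i\le m<k$, put
\[
\tilde\alpha_{ki}=\alpha_{ki}\Big(1-\frac{P(n_k)Q(n_i)}{Q(n_k)P(n_i)}\Big)=\frac{c_k}{Q(n_k)}\,T_i(n_k),
\]
where
\[
T_i(t)=\frac{\nu_i}{P(n_i)}\cdot\frac{Q(t)P(n_i)-P(t)Q(n_i)}{n_i-t}.
\]
The last numerator vanishes at $t=n_i$, so $T_i$ is a polynomial of degree at most $s-1$. Because the $\alpha_{ki}$ are positive and sum to one,
\begin{equation}\label{eq:l1}
\sum_{i\le m}|\alpha_{ki}-\tilde\alpha_{ki}|\le Z_s .
\end{equation}

Suppose that $s+1$ tail classes are $\gamma$-shattered, where $s\ge1$. Their sizes are distinct, since equal sizes give equal means. Choose a normalized probe $g$ that gives them alternating signs, in order of size, with margin $\gamma$. By \eqref{eq:bary} and \eqref{eq:l1},
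\[
\Big|g(h_k)-\frac{c_k}{Q(n_k)}\sum_{i\le m}g(h_i)T_i(n_k)\Big|\le Z_s .
\]
The factor $c_k/Q(n_k)$ has constant sign on the tail. If $Z_s<\gamma$, the polynomial $\sum_ig(h_i)T_i$ would change sign $s$ times, although its degree is at most $s-1$. Hence $Z_s\ge\gamma$, and $\Lambda(\gamma)\ge\Lambda(Z_s)$. With \eqref{eq:Zs} and $\chi\le n_{r+1}$, this proves (a).

For (b), take $s=\lceil\pi^{-2}\Lambda(\gamma)\log(16\chi)\rceil$, so that $Z_s\le\gamma$ by \eqref{eq:Zs}. The vectors $\sum_i\tilde\alpha_{ki}h_i$ lie in the span of the $s$ coefficients of the vector polynomial $\sum_iT_i(t)h_i$. By \eqref{eq:l1}, each is within $\gamma\max_i\|h_i\|$ of the corresponding $h_k$.
\end{proof}

\begin{proof}[Proof of (c)]
Choose $\gamma'\in(\gamma,1)$ with $\Lambda(\gamma')>(1-\varepsilon)\Lambda(\gamma)$. Let $\omega$ and $(a_j)$ be given by Lemma \ref{lem:sech} for $\gamma'$. We choose class sizes whose Cauchy coordinates approach the kernel $a_{l-j}$.

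\emph{The dataset.} Put $J=\lfloor\log n/(2\omega)\rfloor$ and $J_0=\lceil\sqrt J\rceil$. Let $x_0=0$ and $x_j=\lfloor e^{2j\omega}\rfloor$ for $1\le j\le J$. The head consists of groups $\mathcal G_0,\dots,\mathcal G_J$, where $\mathcal G_j$ contains $\lceil e^{j\omega}\rceil$ classes of size $n+x_j$. The tail has one class of size $n-x_l$ for each $l\in\mathcal I=\{J_0,\dots,J-J_0\}$. Let $m$ be the number of head classes. Then $m$ is a cut and $n_m=n$.

Take $d_0=\dots=d_{L-1}=m-1$. As the penalties tend to zero, the minimum of $f$ tends to $\frac1{2N}\sum_{j\ge m}\mu_j$, the least loss at rank $m-1$. Every point of smaller rank has loss at least $\frac1{2N}\sum_{j\ge m-1}\mu_j$, which is strictly larger. For small penalties, every global minimizer therefore has $r=m-1$ and $n_{r+1}=n$.

\emph{The coordinates.} By \eqref{eq:fixed},
\[
\frac Nn\sum_{i\in\mathcal G_j}\nu_i=\beta_j+\xi_j,\qquad \beta_j=\lceil e^{j\omega}\rceil\Big(1+\frac{x_j}n\Big),
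\]
where the contributions $\xi_j\ge0$ of the tail satisfy $\sum_j\xi_j\le|\mathcal I|\le J$. Let $\bar\alpha_{lj}$ be the total barycentric weight that tail class $l$ puts on $\mathcal G_j$, and let $\bar\alpha_{lj}=0$ for $j\notin[0,J]$. For fixed $l$, these weights are proportional to
\[
\frac{2e^{l\omega}\beta_j}{x_j+x_l}+\frac{2e^{l\omega}\xi_j}{x_j+x_l},\qquad 0\le j\le J .
\]
Since $x_l\ge e^{2l\omega}/2$, the second terms sum to at most $4Je^{-J_0\omega}$, which tends to zero as $n\to\infty$.

We also have $\beta_j\le4e^{j\omega}$ and $x_j+x_l\ge(e^{2j\omega}+e^{2l\omega})/4$. The first term is therefore at most $16\sech((j-l)\omega)$. For fixed $j-l$, it tends to $\sech((j-l)\omega)$ uniformly in $l\in\mathcal I$, because $j,l\to\infty$ and $x_j/n\le e^{-2(J-j)\omega}\to0$. Dominated convergence and normalization give
\begin{equation}\label{eq:kernel}
\max_{l\in\mathcal I}\ \sum_{j\in\Z}|\bar\alpha_{lj}-a_{l-j}|\longrightarrow0 .
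\end{equation}

\emph{The probes.} Given signs $(y_l)_{l\in\mathcal I}$, put
\[
v_j=\sum_{l\in\mathcal I}(-1)^{j-l}a_{j-l}\,y_l,\qquad j\in\Z .
\]
Then $|v_j|\le1$, and Lemma \ref{lem:sech} gives $\sum_ja_{l-j}v_j=\gamma'y_l$ for $l\in\mathcal I$. The head means are affinely independent, so some probe takes the value $v_j$ on $\mathcal G_j$ for every $0\le j\le J$. It is normalized by \eqref{eq:bary}. By \eqref{eq:kernel}, its value on tail class $l$ is $\gamma'y_l+o(1)$, uniformly in $l$ and in the signs.

For large $n$, the entire tail is thus $\gamma$-shattered. Its size is
\[
J-2J_0+1=(1-o(1))\frac{\log n}{2\omega}=(1-o(1))\frac{\Lambda(\gamma')}{\pi^2}\log n .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{theo:beyond}}\label{proof:beyond}
\begin{proof}[Proof of (a)]
For $t\in\R$, let $\alpha(t)$ be the probability vector proportional to $\nu_i/(n_i-n_m+e^t)$, and put $h(t)=\sum_{i\le m}\alpha_i(t)h_i$. Then $h_k=h(\log(n_m-n_k))$ for $k>m$. These parameter values are monotone in $k$ and lie in an interval of length at most $\log\chi$.

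With $\rho_i=e^t/(n_i-n_m+e^t)\in[0,1]$ and $\bar\rho=\sum_i\alpha_i\rho_i$, we have $\alpha_i'=\alpha_i(\bar\rho-\rho_i)$. A random variable in $[0,1]$ has mean absolute deviation at most $1/2$, so $\|\alpha'\|_1\le1/2$. The entries of $\alpha'$ sum to zero, which gives $\|h'(t)\|\le\delta/4$. Hence
\[
\sum_{m<k<K}\|h_{k+1}-h_k\|\le\frac\delta4\log\chi .
\]
Let $\varphi_k$ be the density of $h_k+\sigma\xi$. The sum of the recalls is at most
\[
\int\max_{k>m}\varphi_k\le1+\sum_{m<k<K}\int(\varphi_{k+1}-\varphi_k)_+ .
\]
Each integral on the right is the total variation distance between two Gaussians, which is at most $\|h_{k+1}-h_k\|/(\sqrt{2\pi}\sigma)$. This proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
Let $Y'\in\R^{K\times N'}$ be the balanced label matrix. We show that gradient steps preserve the following property: $H=\bar HY'$ for some $\bar H\in\R^{d_0\times K}$, and $b$ and all columns of $W_L$ and $\bar H^\top$ lie in $\mathcal V$.

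It holds initially. Indeed, $\one\in\mathcal V$, and the claim for $\bar H$ is \eqref{eq:bary}. For $W_L$, stationarity at the original point gives
\[
N\lambda_{W_L}W_L=(\tilde Y-MH)H^\top(W_{L-1}\cdots W_1)^\top .
\]
The columns of $M$ and of $\tilde YH^\top=C\bar H^\top$ lie in $\mathcal V$, so those of $W_L$ do too.

Suppose that the property holds at an iterate, and put $E=M\bar H+b\one^\top-I$. Both $E$ and $E^\top$ map $\mathcal V$ into itself. Since $Y'Y'^\top=(N'/K)I$, the gradients are
\begin{align*}
\nabla_bf&=K^{-1}E\one,\\
\nabla_{W_L}f&=K^{-1}E\bar H^\top(W_{L-1}\cdots W_1)^\top+\lambda_{W_L}W_L,\\
\nabla_Hf&=\big((E^\top M)^\top/N'+\lambda_H\bar H\big)Y' .
\end{align*}
Each has the same form as the variable it updates, so the property holds at the next iterate. It implies \eqref{eq:bary} and $Mh+b\in\mathcal V$ for every $h$, which is the statement about the scores.
\end{proof}

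\end{document}
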